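# Memory–Sample Tradeoffs in Nonstationary Policy Evaluation for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a target policy cycles through its $K$ actions, rejection sampling evaluators such as DR-ns turn only a $1/K$ fraction of a uniform exploration log into simulated history. Dudík, Erhan, Langford and Li asked for an evaluator that does better. We show that any general improvement must be paid for in memory, and we determine the price up to logarithmic factors. For every $\eta>0$, we construct a round-robin policy with horizon $T$ and polylogarithmic internal state. Every evaluator that estimates its value to within a constant of order $\eta$, using $S$ bits of memory and $P$ passes over $n\ge T$ events, satisfies
$$\frac{T}{Pn}\le\frac{1+\eta}{K}+O_\eta\!\left(\frac ST\right).$$
A buffered evaluator matches this bound up to a factor $O_\eta(\log^2T)$ in $S$. Thus about $T$ events suffice when the log can be stored, but with $o(T/K)$ bits the rate $1/K$ is optimal, including its leading constant.

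## 1 Introduction

We study offline evaluation in the contextual bandit model. A round has three steps:

1. The world draws a context $x$ from a fixed distribution.
2. The policy picks one of $K$ actions $a$, possibly using the earlier rounds.
3. The policy observes a reward $r\in[0,1]$ for that action alone.

An evaluator receives a log of $n$ independent rounds in which the actions were uniformly random. It must estimate the average reward that a given nonstationary policy would earn over $T$ rounds.

Dudík et al. [4] end their paper with a case that their evaluator, DR-ns, handles poorly. A policy that cycles through the actions uses them in the same proportions as the log does, yet DR-ns accepts only one event in $K$. The rejected events are of the right kind but arrive at the wrong time. They leave open how to evaluate such policies more efficiently.

One remedy is to store events until they are needed. This gives up a main attraction of DR-ns, which can stream through a log while holding little more than the state of the policy. We ask whether an evaluator can have all of the following properties:

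- *Low error* on round-robin policies.
- *A high rate:* the ratio of $T$ to the number of events read should be well above $1/K$.
- *Small memory*, compared with the length of the history.

**Existing Methods.** Earlier work provides evaluators on both sides of this question, and lower bounds for related ones.

- Replay [9] and DR-ns [4, 5] need no stored events beyond what the policy keeps. They have rate $1/K$ on deterministic policies.
- Queue-based evaluators [11, 12, 18] and bootstrapped replay [14] use events more fully, but they work from a stored log.
- Minimax lower bounds for off-policy evaluation, such as [19], concern stationary policies and place no limit on memory.
- Memory–sample lower bounds are known for parity learning [16], also with a constant number of passes [10]. They are also known for computing a function from randomly sampled input bits in one pass [17, 3]. The latter bounds scale with the sensitivity or total influence of the function, so they are weak when few inputs determine the answer, as they do in our example.
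- Lower bounds for pointer chasing [15, 8, 1, 13] give each table to one player, or to one segment of an adversarially ordered stream. In an IID log, every segment contains samples from every table.

**Contributions.** We show that the three properties are incompatible.

- We prove a lower bound for every evaluator, whether or not it is unbiased or simulates the policy. It allows unlimited computation and any number of passes. To our knowledge, it is the first memory lower bound for nonstationary policy evaluation.
- We match it with an evaluator that has a bounded buffer. On our example, the best rate with $S$ bits is $\min\{1,\,1/K+S/T\}$, up to a constant factor and logarithmic factors in $S$.

The example has binary rewards, and its policy needs only $\mathrm{polylog}(T)$ bits. For fixed $K$, beating rejection sampling by a constant factor therefore takes $\Omega(T)$ bits, although running the policy takes almost none.

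Sec. 2 describes the example. Sec. 3 proves the lower bound and the matching upper bound.

---

**Algorithm 1** The target policy $\pi$

1. $u\leftarrow0\in\mathbb F_2^s$, $\ y\leftarrow0\in\mathbb F_2$
2. For cycle $i=1,\dots,m$ and action $a=1,\dots,K$:
   - (a) Read $u$ as $(u[1],\dots,u[G])\in[N]^G$. Start $G$ empty linear systems over $\mathbb F_2$.
   - (b) Play $a$ for $L$ rounds. On a context $(i,g,u[g],z)$ with reward $r$, add the equation $\langle z,\cdot\rangle=r$ to system $g$.
   - (c) If every system $g$ has a unique solution $\vartheta_g$, set $u\leftarrow\sum_g\mathrm{ptr}(\vartheta_g)$ and $y\leftarrow y+\sum_g\mathrm{lab}(\vartheta_g)$.
3. In each remaining round, play a uniformly random action $a$ with $a\equiv y\pmod 2$.

---

## 2 A Hard Round-robin Policy

Algorithm 1 cycles $m$ times through the actions, giving each a *turn* of $L$ rounds. It then commits to the odd or the even actions, according to what it has seen. Some departure from the schedule is necessary: a policy that cycles forever has the value of the uniform policy [4], which is estimated by averaging the log.

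**Parameters.** Fix integers $K\ge2$, $m\ge10$ and $T$. Put $\ell=\lceil\log_2T\rceil\ge1$ and assume
$$T\ge10^4m^4K\ell^3. \tag{2.1}$$
We have not optimized constants. Let
$$H=mK,\qquad L=\left\lfloor\frac{T}{(m+1)K}\right\rfloor,\qquad G=10\ell,$$
$$\Delta=100m\ell^2,\qquad d=(m+2)\Delta,\qquad \alpha=\frac{(m+4)\Delta}{L}.$$
By (2.1), $L\ge6000m^3\ell^3$, so $mG\alpha\le1/4$. Let $N\ge2$ be the largest power of two for which $\rho:=mGN\alpha\le1/2$. Let $s=G\log_2N$, and identify $\mathbb F_2^s$ with $[N]^G$. Then
$$\rho>1/4,\qquad HGN\le T,\qquad s\le\Delta/100. \tag{2.2}$$

**Environment.** A *cell* is a triple $c=(j,g,v)\in[H]\times[G]\times[N]$. The $GN$ cells with first coordinate $j$ form *layer* $j$. An environment $\theta$ assigns a vector $\theta_c\in\mathbb F_2^d$ to each cell. The first $s$ bits of this vector are its *pointer* $\mathrm{ptr}(\theta_c)$, and the next bit is its *label* $\mathrm{lab}(\theta_c)$.

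There are two kinds of contexts.

- Each *address* $(i,g,v)\in[m]\times[G]\times[N]$ occurs with probability $\alpha$, together with an independent uniform $z\in\mathbb F_2^d$. Action $a$ then *hits* the cell $c=((i-1)K+a,g,v)$ and earns $\langle z,\theta_c\rangle\in\{0,1\}$.
- With the remaining probability $1-\rho$, the context is $\bot$, and action $a$ earns $a\bmod2$.

**The path.** Layer $j$ defines a map $\phi_j:\mathbb F_2^s\to\mathbb F_2^s$ by
$$\phi_j(u)=\sum_{g=1}^G\mathrm{ptr}\big(\theta_{(j,g,u[g])}\big).$$
This is a tabulation hash in the style of [2]. Let $u_1=0$ and $u_{j+1}=\phi_j(u_j)$. The cells $(j,g,u_j[g])$ are the *path cells*, and $\beta(\theta)\in\mathbb F_2$ is the sum of their $HG$ labels.

The policy follows this path at one layer per turn. Keeping its systems row-reduced, it needs $O(m^4\ell^5)$ bits. A logged event has $O(m^2\ell^2)$ bits. The quantity to be estimated is
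$$V(\theta)=\frac1T\,\mathbf E_\pi\Big[\sum_{t=1}^Tr_t\Big].$$

The construction blocks two shortcuts. Rewards are random linear equations, so a stretch of log that is slightly too short reveals nothing about a pointer. Each step uses $G$ cells, so knowing half of a layer in advance almost never lets an evaluator skip it.

## 3 Analysis

After fixing notation, we prove the lower bound and then show that it is nearly attained.

### 3.1 Definitions and Notation

An *$(n,P,S)$-evaluator* reads a log of $n$ events in order, $P$ times. Between events it holds a state in $\{0,1\}^S$. The next state is an arbitrary function of the current state, the event, its position, the pass number and a random seed. The output $\hat V$ is a function of the final state and the seed. The seed is not charged to memory, and the evaluator knows everything in Sec. 2 except $\theta$. Its *rate* is $T/(Pn)$.

For comparison, DR-ns with $c_{\max}=1/K$ accepts each event with probability exactly $1/K$. It generates an exact history from $KT$ events on average, and its quantile rule is never active.

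Cut the log into $B=\lceil n/n_0\rceil$ consecutive *blocks* of at most $n_0=\lfloor mKL/(m+4)\rfloor$ events. Since $n_0\ge T/(m+5.4)-2K$, assumption (2.1) gives
$$\frac{T}{m+6}\le n_0\le KL\le\frac{T}{m+1}. \tag{3.1}$$
The evaluator performs $R=PB$ *readings* of blocks.

The *skeleton* of the log lists the action and the address (or $\bot$) of every event. Its distribution does not depend on $\theta$. It is *regular* if no block hits any cell more than $d-\Delta$ times.

Given the skeleton, the content of block $b$ is $Z_b=(Z_{b,c})_c$, where
$$Z_{b,c}=(A_{b,c},\,A_{b,c}\theta_c)$$
and $A_{b,c}$ is a uniform matrix with one row per hit. Given $\theta$, all the $Z_{b,c}$ are independent. We write $\mathbf P_\theta$ for their law, and $\mathbf P,\mathbf E$ when $\theta$ is also drawn uniformly. A set of cells used as a subscript denotes restriction to those cells.

Finally, let $\lambda=2^{\Delta/2}$, and let $Q$ be a product distribution of a vector $Z=(Z_c)_c$. A set $Y$ is *dense on* a set of cells $F$ if
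$$Q[Z_J=w\mid Y]\le\lambda^{|J|}\,Q[Z_J=w]\qquad\text{for all }J\subseteq F\text{ and all }w.$$

### 3.2 Lower Bound

**Theorem 1.** *Assume (2.1) and $n\ge T$. Suppose that for every $\theta$, an $(n,P,S)$-evaluator satisfies $|\hat V-V(\theta)|\le1/(5m)$ with probability at least $2/3$. Then*
$$\frac{T}{Pn}\le\frac{1+9/m}{K}+65\,m^3\,\frac ST.$$

For example, an evaluator with $S\le T/(m^4K)$ must read at least $KT/(1+74/m)$ events, counting repetitions. A log shorter than $T$ can be padded, so in that case the bound holds with $T$ in place of $n$.

The idea is that a reading can learn only about $S/\Delta$ cells, and must choose them before it knows where the next pointer leads. Each reading therefore advances along the path by at most one layer, apart from layers in which most cells have been learned.

The proof uses the density-restoring partition of Göös, Pitassi and Watson [7]. Mao, Yang and Zhang [13] applied that tool to two-party pointer chasing, and Fei, Minzer and Wang [6] used related decompositions for multi-pass streams with a planted solution. The difficulty here is that many blocks are correlated through $\theta$ and are revisited many times. We handle it with Lemma 3, whose bound holds for all sets of revealed cells at once. This makes the errors add over readings instead of compounding.

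We first state three lemmas (for proofs see Appendix A).

**Lemma 1.** *For every $\theta$, Algorithm 1 reaches Step 3 with $y=\beta(\theta)$ with probability at least $1-1/T$. There is a number $v^*$ such that, whenever no $\theta_c$ is zero, $V(\theta)>v^*+1/(5m)$ if $\beta(\theta)=1$, and $V(\theta)<v^*-1/(5m)$ if $\beta(\theta)=0$.*

**Lemma 2** (after [7]). *Let $Q$ be a product distribution with finite support, and $C$ a set of cells. Every subset of the support can be partitioned into parts $Y'$, each tagged with a set $I\subseteq C$ and a value $w$, so that:*

1. *$Z_I=w$ on $Y'$, and $Y'$ is dense on $C\setminus I$.*
2. *For every $\tau>0$, the parts with $Q[Y']<\tau\lambda^{|I|}Q[Z_I=w]$ have total mass at most $\tau$.*

**Lemma 3.** *Fix a regular skeleton. Let $Q$ be the law of $Z_b$ given $\theta_O$, and let $Y'$ be dense on a set $F$ disjoint from $O$. Define*
$$f(\theta)=\sum_wQ[Z_{b,F}=w\mid Y']\;\frac{\mathbf P_\theta[Z_{b,F}=w]}{Q[Z_{b,F}=w]}.$$
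*There is a function $\Gamma\ge0$ of $\theta_F$, with $\mathbf E[\Gamma]\le T^{-4}$, such that for every $\theta$ and every set of cells $O'$,*
$$\mathbf E\big[\,|f-1|\;\big|\;\theta_{O'}\big]\le\Gamma(\theta).$$
*In particular, $|f(\theta)-1|\le\Gamma(\theta)$.*

Now fix a regular skeleton and the evaluator's seed, and suppose that $R\le T$. We define a *record* $\omega_k$ of the first $k$ readings, which contains at least as much information as the evaluator's state. It specifies a set $O_k$ of *open* cells, their values, and a set $Y_b$ of possible contents for each block. Other cells are *closed*. Initially every cell is closed and the sets $Y_b$ are unrestricted.

If reading $k$ is of block $b$, the record is extended as follows:

1. Let $Q$ be the law of $Z_b$ given only the values $\theta_{O_{k-1}}$. This is a product distribution.
2. Split $Y_b\cap\operatorname{supp}Q$ into at most $2^S$ classes, according to the evaluator's state at the end of this reading.
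3. Partition each class by Lemma 2, with $C$ the set of closed cells.
4. Record the part $Y'$ that contains $Z_b$, with its tag $(I,w)$. Set $Y_b\leftarrow Y'$ and $O_k=O_{k-1}\cup I$, and record $\theta_I$.

By induction, the event $\{\omega_k=\omega\}$ says exactly that the open cells have their recorded values and that $Z_b\in Y_b$ for every $b$.

After Step 4, let $f_b$ and $\Gamma_b$ be given by Lemma 3, with $F$ the complement of $O_k$. For every $\theta$ consistent with the record,
$$\mathbf P_\theta[Z_b\in Y_b]=\gamma_bf_b(\theta),\qquad \gamma_b=Q[Y']\,\frac{\mathbf P_\theta[Z_{b,I}=w]}{Q[Z_{b,I}=w]}. \tag{3.2}$$
Indeed, the likelihood ratio $\mathbf P_\theta/Q$ factors over cells. It equals one on $O_{k-1}$, and its factor on $I$ is constant over $Y'$. The number $\gamma_b$ is determined by the record.

We keep $\gamma_b,f_b,\Gamma_b$ until block $b$ is read again. Before its first reading they are $1,1,0$. Let $\delta=T^{-2}$. Let $\mathcal G_k$ be the event that every function $\Gamma$ created in the first $k$ readings satisfies $\Gamma(\theta)\le\delta$.

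The next three lemmas describe the record (for proofs see Appendix B). The first says that, on $\mathcal G_k$, the constraints on other blocks can be ignored.

**Lemma 4.** *Fix a record $\omega$ of $k$ readings and a block $b$. Let $\mathbf U$ be $\mathbf P$ conditioned on the recorded values of the open cells. Let $\mathbf U_b$ be $\mathbf U$ conditioned on $Z_b\in Y_b$. For every event $\mathcal E$ determined by $(\theta,Z_b)$,*
$$\mathbf P[\mathcal E\cap\mathcal G_k\mid\omega_k=\omega]\le(1+3/T)\,\mathbf U_b[\mathcal E].$$
*If $\mathcal E$ is determined by $\theta$, the same bound holds with $\mathbf U$ in place of $\mathbf U_b$.*

**Lemma 5.** *Let $S'=S+2\ell+2$. With probability at least $1-5/T$, the event $\mathcal G_R$ holds and $|O_R|\le2RS'/\Delta$.*

The *frontier* $j_k$ is the first layer with a closed path cell after $k$ readings, or $H+1$ if there is none. The record $\omega_k$ determines $j_k$ and $u_{j_k}$. A layer is *heavy* if more than half of its cells are open.

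**Lemma 6.** *Let $W$ be the number of heavy layers after the last reading. Then*
$$\mathbf P[\mathcal G_R\text{ and }j_R-1>R+W]\le4/T.$$

*Proof of Theorem 1.* We claim that
$$H\le R\left(1+\frac{16m(m+4)S'}{L}\right). \tag{3.3}$$
Suppose not. Then $B\le R<H\le T$.

Draw $\theta$ uniformly, and let $\hat\beta$ indicate whether $\hat V>v^*$. Some $\theta_c$ is zero with probability at most $T2^{-d}\le1/T$. By Lemma 1, $\hat\beta=\beta$ with probability at least $2/3-1/T$.

The expected number of hits of a block on a cell is at most $n_0\alpha/K\le m\Delta$, while $d-\Delta=(m+1)\Delta$. By Chernoff's bound, the skeleton is irregular with probability at most $T^2e^{-\Delta/(3m)}\le1/T$. Fix a regular skeleton and a seed.

By (2.2), $GN>L/(4m(m+4)\Delta)$. On the event of Lemma 5, this gives
$$W\le\frac{2|O_R|}{GN}\le\frac{16m(m+4)RS'}{L}.$$
Lemmas 5 and 6 and the failure of (3.3) now imply that, with probability at least $1-9/T$, the event $\mathcal G_R$ holds and $j_R\le H$.

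Consider a final record with $j_R\le H$. It determines $\hat\beta$ and identifies a closed path cell. Under $\mathbf U$, the label of that cell is a fair coin independent of all other bits of $\theta$, and it does not affect the path. Hence $\mathbf U[\hat\beta=\beta]=1/2$. By Lemma 4, the overall probability that $\hat\beta=\beta$ is at most
$$\frac{1+3/T}{2}+\frac{10}{T}<\frac23-\frac1T.$$
This contradiction proves (3.3).

By (3.1) and $n\ge T$, we have $R\le(1+1/m)(m+6)Pn/T$. Substituting this and $H=mK$ into (3.3), and using $m\ge10$,
$$\frac{T}{Pn}\le\frac{(m+1)(m+6)}{m^2}\left(\frac1K+\frac{16m(m+4)S'}{KL}\right)\le\frac{1+8/m}{K}+\frac{65m^3S'}{T}.$$
Finally, $65m^3(2\ell+2)/T\le1/(mK)$ by (2.1). □

The turns of our policy are long, but a similar bound holds for a policy that changes its action in every round of a cycle.

**Corollary 1.** *For infinitely many $K'$, there is a policy with horizon $T=\Theta(K')$ that begins by playing $1,2,\dots,K'$ ten times over, with the following property. Every $(n,P,S)$-evaluator with $n\ge T$ that has error at most $1/50$ with probability $2/3$ in all environments has rate $O((S+\log^3K')/K')$.*

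*Proof.* Take $m=10$, $T$ large, and $K=\lfloor T/(10^8\ell^3)\rfloor$. Replace each action by $L$ identical copies, so that $K'=KL=\Theta(T)$. During a turn, the policy plays the copies in order. In Step 3, it picks a copy at random. An evaluator for this problem yields one for the original problem, by drawing the copy used in each logged event from the seed. Apply Theorem 1. □

### 3.3 Buffered Replay

The lower bound is matched by a bounded-memory version of the queue method [11], which stores events for the next few turns.

**Theorem 2.** *Assume (2.1), and let $1\le w\le K$ be an integer. There is an $(n,1,S)$-evaluator with*
$$\frac Tn\ge\frac{w}{(1+6/m)K},\qquad S=O\!\left(m\ell^2\,\frac{(w-1)T}{K}+m^4\ell^5\right),$$
*which for every $\theta$ has error at most $2\sqrt{\ell/T}\le1/(5m)$ with probability at least $1-3/T$.*

At $w=1$, the rate agrees with Theorem 1 up to a factor $1+O(1/m)$ once $T/K\ge m^8\ell^5$. At $w=K$, almost every event is used. In between, for fixed $m$, the two theorems differ by a factor $O(\log^2T)$ in memory.

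*Proof.* Group the $H$ turns into $\lceil H/w\rceil$ batches of at most $w$ consecutive turns. The turns in a batch use distinct actions. Give each batch its own stretch of $n_1=\lceil T/m\rceil$ events.

While reading a stretch, feed the policy the first $L$ events whose action belongs to the first turn of the batch. Store the first $L$ events for each other turn, and feed them to the policy when the stretch ends. Step 3 has $T-HL\le T/m$ rounds. For these, read four more stretches and accept events whose action has parity $y$. Output the average reward of the resulting history. The memory bound is immediate, and
$$n=n_1(\lceil H/w\rceil+4)\le(1+6/m)KT/w.$$

A stretch contains at least $(1+1/m)L$ events of each action in expectation, and each parity has probability at least $1/3$. By Chernoff's bound, events run short with probability at most
$$He^{-L/(2m(m+1))}+e^{-n_1/24}\le1/T.$$
If shortages were filled with fresh draws from the environment, the history would have exactly the law of $\pi$. This is because the policy's action never depends on the current context, and each event is selected by its action alone and used at most once.

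For such a history, Azuma's inequality shows that, with probability at least $1-1/T$, the average reward is within $\sqrt{\ell/T}$ of the average of the expected rewards given the past. The latter is a $[0,1]$-valued function of the final bit $y$, and its mean is $V(\theta)$. By Lemma 1, it is within $1/T$ of $V(\theta)$ with probability at least $1-1/T$. □

## 4 Conclusion and Future Work

The loss of a factor $K$ on round-robin policies is not specific to DR-ns. On our example, every accurate evaluator with $o(T/K)$ bits reads almost as many events as rejection sampling does. This includes evaluators that accept some bias, fit a reward model within their memory, or reread the log. Above that threshold, the achievable rate grows linearly with memory, up to logarithmic factors.

Several questions remain. Our policy is designed to be hard, and the theorem says nothing about particular algorithms such as UCB1. The bound also weakens as the number of cycles grows, so the tradeoff for many short cycles is open. Finally, Theorem 2 relies on knowing which turns come next. If the policy chooses their order adaptively, we do not know whether a buffer much smaller than the history can help at all.

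## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* Suppose that all earlier turns were decoded. In the current turn, each system receives a binomial number of equations with mean $\alpha L=(m+4)\Delta$. It receives fewer than $d+\Delta=(m+3)\Delta$ with probability at most $e^{-\Delta/(2(m+4))}$. A set of $d+\Delta$ uniform vectors fails to span $\mathbb F_2^d$ with probability at most $2^{-\Delta}$. A union bound over the $HG\le T$ systems proves the first claim.

If no $\theta_c$ is zero, action $a$ has mean reward $\rho/2+(1-\rho)(a\bmod2)$. The policy's action does not depend on the current context, and the actions in Step 2 are fixed. Hence
$$V(\theta)=v_0+\sigma\Pr[y=1],\qquad \sigma=(1-\rho)\frac{T-HL}{T}\ge\frac1{2(m+1)},$$
where $v_0$ does not depend on $\theta$. Take $v^*=v_0+\sigma/2$, and note that $\sigma(1/2-1/T)>1/(5m)$. □

*Proof of Lemma 2.* Let $X$ be the set of points not yet assigned to a part. While $X$ is nonempty, choose an inclusion-maximal $I\subseteq C$ for which some $w$ satisfies
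$$Q[Z_I=w\mid X]\ge\lambda^{|I|}Q[Z_I=w]>0.$$
The empty set satisfies this condition, so such an $I$ exists. Remove the part $Y'=X\cap\{Z_I=w\}$ from $X$.

If density failed for some $J\subseteq C\setminus I$, then $I\cup J$ would satisfy the displayed condition, because $Q$ is a product. This would contradict maximality.

A part with $Q[Y']<\tau\lambda^{|I|}Q[Z_I=w]$ can be removed only when $Q[X]<\tau$. All such parts lie in the first such $X$, which proves the second claim. □

*Proof of Lemma 3.* Drop the index $b$. Since $F$ is disjoint from $O$, the law of $Z_F$ under $Q$ is its law under $\mathbf P$. Let
$$\varphi(w)=\frac{Q[Z_F=w\mid Y']}{Q[Z_F=w]},$$
so that $f(\theta)=\mathbf E[\varphi(Z_F)\mid\theta]$ and $\mathbf E[f]=1$. For $J\subseteq F$, the function $\varphi_J=\mathbf E[\varphi\mid Z_J]$ has mean one, and density gives $0\le\varphi_J\le\lambda^{|J|}$. Thus $\mathbf E[\varphi_J^2]\le\lambda^{|J|}$.

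For $\xi=(\xi_c)_{c\in F}$, let $\chi_\xi(\theta)=(-1)^{\sum_c\langle\xi_c,\theta_c\rangle}$. Call $J=\{c:\xi_c\ne0\}$ the support of $\xi$. Given $Z_F$, the vectors $\theta_c$ are independent and uniform on the solution sets of their equations. Therefore
$$\psi_\xi:=\mathbf E[\chi_\xi(\theta)\mid Z_F]=\chi_\xi(\theta)\prod_{c\in J}\mathbf 1\{\xi_c\in\operatorname{rowspan}A_c\},$$
and $\psi_\xi$ is a function of $Z_J$.

The matrices are independent of $\theta$, so the $\psi_\xi$ are pairwise orthogonal. A fixed nonzero vector lies in the span of at most $d-\Delta$ uniform vectors with probability at most $2^{-\Delta}$. Hence $\mathbf E[\psi_\xi^2]\le2^{-\Delta|J|}$.

The Fourier coefficients of $f$ are $\hat f(\xi)=\mathbf E[\varphi\chi_\xi]=\mathbf E[\varphi_J\psi_\xi]$. Let $f^{J}$ be the sum of $\hat f(\xi)\chi_\xi$ over all $\xi$ with support $J$. By Parseval's identity and Bessel's inequality,
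$$\mathbf E[(f^J)^2]=\sum_{\xi\text{ with support }J}\mathbf E[\varphi_J\psi_\xi]^2\le2^{-\Delta|J|}\lambda^{|J|}=2^{-\Delta|J|/2}.$$
Define
$$\Gamma(\theta)=\sum_{\emptyset\ne J\subseteq F}\ \sum_{J'\subseteq J}\mathbf E\big[\,|f^J|\;\big|\;\theta_{J'}\big].$$
We have $f-1=\sum_{J\ne\emptyset}f^J$. Since $f^J$ depends only on $\theta_J$, conditioning $|f^J|$ on $\theta_{O'}$ is the same as conditioning it on $\theta_{J\cap O'}$. This proves the pointwise bound for every $O'$. There are at most $T$ cells, so
$$\mathbf E[\Gamma]\le\sum_{J\ne\emptyset}2^{|J|}2^{-\Delta|J|/4}\le(1+2^{1-\Delta/4})^T-1\le T^{-4}.\qquad\square$$

## B Proofs of Lemmas 4–6

*Proof of Lemma 4.* Given $\omega$, the event $\mathcal G_k$ is a condition on $\theta$. If no $\theta$ consistent with $\omega$ satisfies it, there is nothing to prove. Otherwise, apply Lemma 3 at one such $\theta$ with $O'=O_k$. This gives $\mathbf E_{\mathbf U}|f_{b'}-1|\le\delta$ for every block $b'$.

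Nonnegative numbers satisfy $\prod_{b'}f_{b'}\ge1-\sum_{b'}|f_{b'}-1|$. Hence
$$D:=\mathbf E_{\mathbf U}\Big[\prod_{b'}f_{b'}\Big]\ge1-B\delta.$$
The blocks are independent given $\theta$. By (3.2), the law of $\theta$ given $\omega$ has density $D^{-1}\prod_{b'}f_{b'}$ with respect to $\mathbf U$. Likewise, the law of $(\theta,Z_b)$ given $\omega$ has density
$$D^{-1}\,\mathbf E_{\mathbf U}[f_b]\prod_{b'\ne b}f_{b'}$$
with respect to $\mathbf U_b$. On $\mathcal G_k$, both densities are at most
$$\frac{(1+\delta)^B}{1-B\delta}\le(1-1/T)^{-2}\le1+3/T.\qquad\square$$

*Proof of Lemma 5.* Fix the record before reading $k$, and let $b$ be the block being read. We bound two failure probabilities under $\mathbf U_b$.

First, condition on the new part $Y'$. By (3.2), the likelihood of $Y'$ is a function of $\theta_I$ times the new function $f(\theta_F)$. So $\theta_F$ has density $f$ with respect to the uniform distribution. The new $\Gamma$ therefore exceeds $\delta$ with probability
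$$\mathbf E[f\,\mathbf 1\{\Gamma>\delta\}]\le\mathbf P[\Gamma>\delta]+\mathbf E|f-1|\le T^{-2}+T^{-4}.$$

Second, under $\mathbf U_b$ the block has law $Q[\,\cdot\mid Y_b]$, where $Y_b$ is the old set. Apply Lemma 2 to each of the at most $2^S$ classes, with $\tau=\delta2^{-S}Q[Y_b]$. Except with probability $\delta$,
$$Q[Y']\ge\delta2^{-S}\lambda^{|I|}\,Q[Z_{b,I}=w]\,Q[Y_b]. \tag{B.1}$$

By Lemma 4, the probability under $\mathbf P$ that reading $k$ is the first with either failure is at most $5T^{-2}$. Since $R\le T$, with probability at least $1-5/T$ the event $\mathcal G_R$ holds and (B.1) holds at every reading. Assume this from now on.

At each reading, (3.2) and Lemma 3 give
$$Q[Y_b]=\gamma_b^{\rm old}\,\mathbf E_{\mathbf U}[f_b^{\rm old}]\ge\gamma_b^{\rm old}/2.$$
Together with (B.1) and (3.2), this yields
$$\gamma_b^{\rm new}\ge\gamma_b^{\rm old}\cdot\delta2^{-S-1}\lambda^{|I|}\,\mathbf P_\theta[Z_{b,I}=w].$$
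Let $(I_1,w_1),\dots,(I_P,w_P)$ be the tags from the $P$ readings of block $b$. Put $p=\prod_i\mathbf P_\theta[Z_{b,I_i}=w_i]$, which is positive. Multiplying the last inequality over these readings, the final value satisfies
$$\gamma_b\ge(\delta2^{-S-1})^P\lambda^{\sum_i|I_i|}\,p.$$

The sets $I_i$ are disjoint, and the final $Y_b$ forces $Z_{b,I_i}=w_i$ for every $i$. So we also have
$$\gamma_b/2\le\gamma_bf_b(\theta)=\mathbf P_\theta[Z_b\in Y_b]\le p.$$
Comparing the two bounds gives $\frac\Delta2\sum_i|I_i|\le P(S+2\ell+2)$. Sum over the $B$ blocks. □

*Proof of Lemma 6.* We first exclude two unlikely events.

Say that block $b$ has *full rank* if, for every $c$, the rows of $A_{b,c}$ remain linearly independent after deleting the first $s$ columns. Some block lacks full rank with probability at most $T^22^{s-\Delta}\le1/T$.

For $1\le i<j\le H$, let $\Phi_{i,j}=\phi_{j-1}\circ\dots\circ\phi_{i+1}$, which is the identity if $j=i+1$. For independent uniform $u,u'\in\mathbb F_2^s$, put
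$$\kappa_{i,j}(\theta)=2^s\Pr_{u,u'}[\Phi_{i,j}(u)=\Phi_{i,j}(u')].$$
Two distinct states select different cells for some $g$, so a random layer maps them to the same state with probability $2^{-s}$. The layers are independent, so $\mathbf E[\kappa_{i,j}]\le j-i\le T$. By Markov's inequality and a union bound, some $\kappa_{i,j}$ exceeds $T^4$ with probability at most $1/T$.

Say that reading $k$ *skips* layer $j$ if $j>j_{k-1}$ and, after this reading, all path cells of layer $j$ are open although the layer is not heavy.

Fix the record before reading $k$, and suppose that $i:=j_{k-1}\le H$. Let $b$ be the block being read. Work under $\mathbf U_b$, and condition on a value of $Z_b$ with full rank. This value determines $O_k$.

The cells outside $O_{k-1}$ are now independent, each uniform on the solutions of its equations in $Z_b$. By full rank, every value of the first $s$ bits extends to equally many solutions. The pointers of these cells are therefore independent and uniform. One of them belongs to a path cell of layer $i$. Hence $u_{i+1}$ is uniform and independent of all layers after $i$. Condition on those layers as well.

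Let $j>i$ be a layer that is not heavy after reading $k$. Let $X_j$ be the set of states whose $G$ cells in layer $j$ all lie in $O_k$. This is a product subset of $[N]^G$ whose factors have average density at most $1/2$. By the inequality of arithmetic and geometric means, $|X_j|\le2^{s-G}$. If $\kappa_{i,j}\le T^4$, the Cauchy–Schwarz inequality gives
$$\Pr[u_j\in X_j]=\Pr[\Phi_{i,j}(u_{i+1})\in X_j]\le\sqrt{2^{-G}\kappa_{i,j}}\le T^{-3}.$$

Thus, under $\mathbf U_b$, the probability that block $b$ has full rank, all $\kappa_{i,j}$ are at most $T^4$, and reading $k$ skips a layer is at most $T^{-2}$. Apply Lemma 4, sum over $k\le R\le T$, and add the two excluded events. The probability that $\mathcal G_R$ holds and some reading skips a layer is then at most $4/T$.

If no reading skips a layer, every layer strictly between $j_{k-1}$ and $j_k$ is heavy after reading $k$, and it stays heavy. These layers are distinct for different $k$, and $j_0=1$. Summing $j_k-j_{k-1}$ over $k$ gives $j_R-1\le R+W$. □
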